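# Ultrametric Decomposition and Approximation Schemes for Constraint Satisfaction Problems with Power-Law Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted MAX-CSP is known to have a polynomial time approximation scheme (PTAS) when the weights are a fixed positive power of a metric, because such instances are dense after scaling. Weights that decay with distance need not be dense. In this paper we give a deterministic PTAS, for fixed arity and alphabet, whenever the weights are products of *doubling* functions of the distances in a given metric, with a fixed doubling constant. This covers every fixed power, positive or negative, with no assumption on the dimension or aspect ratio of the metric. Conversely, if a function $f$ is not doubling and violations can be found efficiently, then MAX-CUT with weights $f(d)$ is APX-hard, even for Euclidean metrics.

The scheme rests on two structural facts: (1) on all but a small fraction of the weight, the metric is within a constant factor of an ultrametric, and (2) the remaining weight is dense across every split of a tree of logarithmic depth. We also obtain a PTAS for maximum bisection with weights $f(d)$, and a classical algorithm that approximates the ground energy of two-body quantum Hamiltonians with such weights to within any fixed fraction of the total weight.

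## 1 Introduction

Replacing a metric by a tree is a standard step in algorithm design. In general it costs a logarithmic factor [B96, FRT03], which is too much for an approximation scheme. We show that if pairs of points are weighted by a fixed power of their distance, the cost is bounded on almost all of the weight, and we apply this to weighted MAX-rCSP.

Approximation schemes are known for dense instances [AKK95, FK96] and for metric MAX-CUT [FK98]. Fernandez de la Vega, Kannan, Karpinski and Vempala [FKKV05] unified these through the notion of *core-density*, which also covers all positive powers of a metric. There are schemes for graphs of low threshold rank [BRS11, BV19], for planar and related sparse graphs [B94, RWZ21], and for interval graphs and graphs of bounded rank-width [DL26]. To our knowledge, none was known for negative powers of a general metric. These are the weights of Coulomb and dipolar interactions, gravity models and heavy-tailed similarity kernels.

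Let $V$ be a set of $n$ variables with values in $[q]$. A *tuple* is a sequence $e=(e_1,\dots,e_r)$ of distinct variables. It has a weight $A_e\ge0$ and an arbitrary payoff function $P_e:[q]^r\to[0,1]$. The problem is to find

$$\mathrm{OPT}=\max_{x\in[q]^V}\mathrm{val}(x),\qquad \mathrm{val}(x)=\sum_eA_eP_e(x_{e_1},\dots,x_{e_r}).$$

Write $A(\mathcal E)$ for the weight of a family of tuples, and $W>0$ for the total weight. In MAX-rCSP each $P_e$ is a satisfiable predicate, so $\mathrm{OPT}\ge q^{-r}W$. Additive error $\epsilon W$ for every fixed $\epsilon$ therefore gives a PTAS. The parameters $r,q\ge2$ are fixed, inputs are rational, and $0<\epsilon,\delta\le1/2$.

**Definition 1.** *A function $f:(0,\infty)\to(0,\infty)$ is* $K$-doubling *if $f(s)\le Kf(t)$ whenever $1/2\le s/t\le2$. Given a metric $d$ on $V$, we call $A$ a* $K$-kernel tensor *if there are $K$-doubling functions $f_{ij}$ and functions $m_i:V\to[0,\infty)$ such that every $A_e$ is within a factor $K$ of*

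$$\prod_{i=1}^r m_i(e_i)\prod_{i<j}f_{ij}\big(d(e_i,e_j)\big).\tag{1}$$

The constant $K\ge 2$ is also fixed, and hidden constants may depend on $r,q,K$. Examples of doubling functions are $t^a$ for any real $a$, and $1/(1+t^2)$. They need not be monotone. They are essentially the smooth kernels used for density estimation in [BCIS18]. Note that the condition is on the functions, while the metric is arbitrary.

Our main tool is an approximation of the metric. A *hierarchy* is a rooted binary tree of subsets of $V$. Its root is $V$, its leaves are the singletons, and each internal node is the disjoint union of its two children. A tuple $e$ of positive weight is *$L$-faithful* if, for all $i\ne j$, the smallest node containing $e_i$ and $e_j$ has diameter at most $L\,d(e_i,e_j)$. These diameters define an ultrametric that dominates $d$.

**Theorem 1.** *Given a metric $d$, a $K$-kernel tensor $A$ over $d$, and $\delta$, we can find in deterministic polynomial time a hierarchy whose $L$-faithful tuples have weight at least $(1-\delta)W$, where $L=O(\delta^{-1}\log(1/\delta))$.*

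For uniform weights on pairs, bounds of this type are known from embeddings with slack [ABN07]. For arbitrary weights they fail, as the edges of a cubic expander show. The proof is in Section 3.

Next we give a version of core-density that is imposed on one split at a time. Let $U,U'\subseteq V$ be disjoint. A tuple *joins* $U$ to $U'$ if it meets both sets. Its *row* consists of its entries in $U$ together with their positions. Its *column* consists of all its other entries and their positions. Let $\mathrm{row}(e)$ and $\mathrm{col}(e)$ be the total weights of the joining tuples with the same row, respectively column, as $e$.

**Definition 2.** *For a family $\mathcal G$ of tuples of positive weight, the* strength *of $(U,U')$ is*

$$\sum_{e\in\mathcal G,\ e\text{ joins }U\text{ to }U'}\frac{A_e^2}{\mathrm{row}(e)\,\mathrm{col}(e)}.$$

*For $c\ge1$, a* $(\delta,c)$-decomposition *of $A$ is a family $\mathcal G$ with $A(\mathcal G)\ge(1-\delta)W$, together with a hierarchy in which the ordered pair of children of every internal node has strength at most $c$.*

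**Theorem 2.** *Given a $(\delta,c)$-decomposition of depth $h$, we can find an assignment of value at least $\mathrm{OPT}-(\delta+\epsilon)W$ in deterministic time $2^{O(ch/\epsilon^2)}$ times a polynomial in the input size.*

This is proved in Section 4. It combines the sampling and linearization of [AKK95] with a linear program indexed by root-to-leaf paths, as in [GTW13]. The closest earlier algorithm is that of DeHaan and Lee [DL26] for bounded rank-width, which also builds on [AKK95]. Our main contribution is that kernel tensors have such decompositions with bounded $c$ and $h=O(\log n)$. This gives our main result (Section 5).

**Theorem 3.** *Given a metric $d$, a $K$-kernel tensor over $d$, and arbitrary payoffs, we can find an assignment of value at least $\mathrm{OPT}-\epsilon W$ in deterministic time $n^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size. In particular, MAX-rCSP with these weights has a PTAS.*

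The theorem implies a PTAS for core-dense instances, through the case $f_{ij}=1$. To see that it goes further, take $A_{uv}=1/|u-v|$ on $\{1,\dots,n\}$. The core-strength of [FKKV05] is then $\Theta(n/\log^2n)$, and every subgraph carrying half of the weight has treewidth $n^{\Omega(1)}$.

For $r=2$, the triangle inequality of [FKKV05] can now be replaced by its reverse.

**Corollary 4.** *Fix $C$. MAX-2CSP has a PTAS for positive symmetric weights satisfying $A_{uw}\ge\min(A_{uv},A_{vw})/C$ for all distinct $u,v,w$. No metric needs to be given.*

Apart from a computability assumption, doubling is exactly the condition for a PTAS. If $f$ is not $K$-doubling for any $K$, then for every $M$ there are $s,t$ with $8/9\le s/t\le9/8$ and $f(s)\ge Mf(t)$. To see this, divide a sufficiently bad interval into eight equal parts. Call $f$ *effectively non-doubling* if rational $s,t$ of this kind, and $f(s),f(t)$ to within a factor 2, can be computed in time $\mathrm{poly}(M)$. Examples are $e^{-t}$, $e^{-t^2}$ and $e^t$.

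**Theorem 5.** *If $f$ is effectively non-doubling, then MAX-CUT with weights $f(d(u,v))$, given to within a factor 2, is APX-hard even for Euclidean metrics.*

Finally, the method applies to quantum systems. Classical schemes of this kind were known for planar and for dense interaction graphs [BBT09, BH16].

**Theorem 6.** *Fix $\epsilon$. We are given a metric $d$, a $K$-kernel tensor $A$ over $d$ with $r=2$, and a Hamiltonian $H=\sum_{u\ne v}A_{uv}H_{uv}$ on $n$ spins of dimension $q$, where $H_{uv}$ is Hermitian, acts on $u,v$, and has norm at most 1. A deterministic classical polynomial-time algorithm finds a state of energy at most $\lambda_{\min}(H)+\epsilon W$. The state is a tensor product over blocks of bounded size.*

## 2 The case of two variables per constraint

The reason that no assumption on the metric is needed is easiest to see for $A_{uv}=d(u,v)^{-a}$. Suppose a ball of radius $R$ contains $N$ separated clusters of equal size, each with internal distances about 1. The weight between the clusters is at least about $NR^{-a}$ times the weight inside them. So either $N$ is polynomial in $R$, or the short pairs are negligible. Thus the part of the space that matters at a given scale behaves as if it had bounded dimension. Section 3 makes this precise. Here we derive the consequences of Theorem 3 for $r=2$, and prove the converse.

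*Proof.* (of Corollary 4) Assume $C\ge2$ is an integer, and put $\rho(u,v)=2^{\lfloor\log_C(1/A_{uv})\rfloor}$ for $u\neq v$. Then $\rho(u,w)\le2\max(\rho(u,v),\rho(v,w))$. Frink's lemma [F37] states that for such a symmetric function, the shortest-path metric $d$ with edge lengths $\rho$ satisfies $\rho/4\le d\le\rho$. Hence $A_{uv}$ is within a factor $C^3$ of $d(u,v)^{-\log_2C}$, and Theorem 3 applies. $\square$

*Proof.* (of Theorem 5) MAX-CUT is APX-hard on cubic graphs [AK00]. Given such a graph with adjacency matrix $B$, compute $s,t$ for $M=4n^2$. Since $3|t^2-s^2|<t^2$, the matrix

$$\tfrac12t^2I+\tfrac12(t^2-s^2)B$$

is positive definite. It is the Gram matrix of points whose distance is $s$ on edges and $t$ on non-edges. Give all edges the computed value of $f(s)$, and all non-edges that of $f(t)$. The non-edges together weigh less than one edge. After normalization, the weight of every cut is therefore within 1 of its size in the graph. $\square$

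### 2.1 Maximum weighted bisection

Let $n$ be even and let the weights be within a factor $K$ of $f(d)$, where $f$ is $K$-doubling. Then maximum bisection has a PTAS as well.

Add $\lambda=W/(\epsilon n)^2$ to the weight of every ordered pair. The function $f+\lambda$ is $K$-doubling, and the new total weight is at most $2W/\epsilon^2$. A cut with sides of size $n/2\pm y$, where $y\ge0$, gains $\lambda(n^2/2-2y^2)$. Theorem 3 with accuracy $\epsilon^3/2$ gives a cut whose original weight $w$ satisfies

$$w-2\lambda y^2\ge\mathrm{OPT}_{\rm bis}-\epsilon W.$$

As $w\le W$, we get $y\le\epsilon n$. Moving the $y$ vertices of least weighted degree out of the larger side loses at most $4\epsilon W$. This suffices, because $\mathrm{OPT}_{\rm bis}\ge W/2$.

## 3 Ultrametric approximation via exchanges

Let $I$ be a nonempty proper subset of $[r]$, with complement $J$. For tuples $e,g$, let $(e_I,g_J)$ agree with $e$ on $I$ and with $g$ on $J$. Call $e$ and $g$ *$(I,\Lambda)$-compatible* if the following holds for all $k\in I$ and $l\in J$: the two distances $d(e_k,g_l),d(g_k,e_l)$ can be matched with the two distances $d(e_k,e_l),d(g_k,g_l)$ so that matched distances are within a factor $\Lambda$.

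The next inequality is the only property of kernel tensors that our structural arguments use.

**Lemma 7.** *If $e,g$ are $(I,\Lambda)$-compatible, then*

$$A_eA_g\le\Phi(\Lambda)\,A_{(e_I,g_J)}A_{(g_I,e_J)},\qquad\Phi(\Lambda)=K^{4+r^2\lceil\log_2\Lambda\rceil}.$$

*Proof.* The new distances are positive, so both hybrids have distinct entries. Replace the four weights by the products (1), at a cost of $K^4$. The masses and the factors within $I$ and within $J$ are the same on both sides. Fewer than $r^2$ factors remain on each side, and matched factors differ by at most $K^{\lceil\log_2\Lambda\rceil}$. $\square$

Note that $\Phi$ grows polynomially. The *scale* of a pair $u\ne v$ is $\lfloor\log_2d(u,v)\rfloor$. At most $n^2$ scales occur.

**Lemma 8.** *Let $R\ge12$. We can compute in polynomial time a set $N_s\subseteq V$ for each occurring scale $s$ such that:*

*(a) Every ball of radius $3R2^s$ contains at most $\Gamma=(R/\delta)^{O(1)}$ points of $N_s$.*

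*(b) Outside a family of weight $\delta W/2$, every tuple $e$ has $d(e_i,N_s)\le12\cdot2^s$ for all $i<j$, where $s$ is the scale of $(e_i,e_j)$.*

*Proof.* Fix $i<j$. Let $e$ have positive weight, let $s$ be the scale of $(e_i,e_j)$, and put $\sigma=2^s$. The $r-1$ intervals $(p\sigma/r,(p+1)\sigma/r]$, $0\le p\le r-2$, contain at most $r-2$ of the distances $d(e_i,e_k)$. Take the first empty interval and let $I=\{k:d(e_i,e_k)\le p\sigma/r\}$. Then $i\in I$, $j\in J$, and

$$d(e_i,e_k)<\sigma,\qquad d(e_k,e_l)\ge\sigma/r\qquad(k\in I,\ l\in J).\tag{2}$$

There are at most $T=r^22^r$ *types* $(i,j,I)$. We treat each type separately and take the union of the resulting sets. Fix a type, and let $\mathcal E_s$ be its family of tuples at scale $s$.

For $e,g\in\mathcal E_s$, say that $g$ *blocks* $e$ if $d(e_k,g_l)<\sigma/r$ for some $k\in I$, $l\in J$. In that case $g_l$ is within $2\sigma$ of $e_i$. Call $e,g$ *partners* if $d(e_i,g_i)\le7R\sigma$ and neither blocks the other. Define

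$$\pi(e)=A(\{\text{partners of }e\}),\qquad\mu(v)=A(\{g\in\mathcal E_s:d(g_i,v)\le4\sigma\}).$$

We first show that $\pi(e)/\mu(e_i)$ is usually bounded.

For partners and $k\in I$ we have $d(e_k,g_k)\le8R\sigma$. So for $l\in J$, the distances $d(g_k,e_l)$ and $d(e_k,e_l)$ differ by at most $8R\sigma$, and both are at least $\sigma/r$. The same holds with $e,g$ interchanged. Partners are therefore $(I,\Lambda)$-compatible, with $\Lambda=9rR$.

Both hybrids belong to the family $\mathcal F_s$ of all tuples whose $i$th and $j$th entries are at distance between $\sigma/r$ and $8R\sigma$. A tuple lies in at most $1+\log_2(8rR)\le\Lambda$ of the families $\mathcal F_s$.

Let $\alpha(a)$ be the weight of the tuples $g\in\mathcal E_s$ with $g_I=a$, and $\beta(b)$ the weight of those with $g_J=b$. Define $\alpha^+,\beta^+$ in the same way from $\mathcal F_s$. Summing Lemma 7 over the partners of $e$ gives $A_e\pi(e)\le\Phi(\Lambda)\alpha^+(e_I)\beta^+(e_J)$. That is,

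$$\frac{\pi(e)}{\mu(e_i)}\le\Phi(\Lambda)\cdot\frac{\alpha^+(e_I)}{\alpha(e_I)}\cdot\frac{\beta^+(e_J)}{\beta(e_J)}\cdot\frac{\alpha(e_I)\beta(e_J)}{A_e\,\mu(e_i)}.\tag{3}$$

Multiply each of the three fractions on the right by $A_e$, and sum over $e\in\mathcal E_s$. The first two sums are at most $A(\mathcal F_s)$. The third is

$$\sum_a\frac{\alpha(a)}{\mu(a_i)}\sum_{b:\,(a,b)\in\mathcal E_s}\beta(b)\le A(\mathcal E_s).$$

Indeed, every $g$ counted in the inner sum has $d(g_i,a_i)\le d(g_i,g_j)+d(g_j,a_i)\le4\sigma$, so the inner sum is at most $\mu(a_i)$.

Over all scales, each of the three sums is thus at most $\Lambda W$. Put $\gamma=\delta/(6T)$ and $G=\Phi(\Lambda)(\Lambda/\gamma)^3$. Call $e$ *tame* if $\pi(e)\le G\mu(e_i)$. By (3) and Markov's inequality, the tuples that are not tame weigh at most $3\gamma W$. Over all types this is at most $\delta W/2$.

Among the points $e_i$ with $e\in\mathcal E_s$ tame, choose a maximal set with mutual distances greater than $12\sigma$. Maximality gives (b).

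For (a), let $z_1,\dots,z_p$ be chosen points in a ball of radius $3R\sigma$, and suppose $p>r^2$. Order them so that $0<\mu(z_1)\le\dots\le\mu(z_p)$, and take tame tuples $e^m$ with $e^m_i=z_m$. The families

$$\mathcal B_m=\{g\in\mathcal E_s:d(g_i,z_m)\le4\sigma\}$$

are disjoint and have weights $\mu(z_m)$. We make two observations.

- If $e^h$ blocks a member of $\mathcal B_m$, then some $e^h_l$ with $l\in J$ is within $6\sigma$ of $z_m$. So $e^h$ blocks members of at most $r-1$ families.
- If $g$ blocks $e^h$, then some $g_l$ with $l\in J$ is within $2\sigma$ of $z_h$. So $g$ blocks at most $r-1$ of the tuples $e^h$.

Discard $\mathcal B_1,\dots,\mathcal B_r$, and every family with a member blocked by one of $e^1,\dots,e^r$. At most $r^2$ families are discarded. Each member $g$ of a remaining family has $d(g_i,z_h)\le6R\sigma+4\sigma\le7R\sigma$ for all $h$. So it is a partner of at least one of $e^1,\dots,e^r$. Consequently

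$$(p-r^2)\mu(z_r)\le\sum_{h=1}^r\pi(e^h)\le rG\mu(z_r).$$

This proves (a) with $\Gamma=T(r^2+rG)$. $\square$

We now apply the random partition of [CKR01], with centers restricted to these sets. The analysis follows the usual one for nets in metrics of bounded dimension [GKL03].

> **Ultrametric decomposition**
>
> 1. Compute the sets $N_s$ of Lemma 8.
> 2. For each $s$, choose $\rho$ uniformly in $[R2^s,2R2^s]$ and order $N_s$ at random. Assign each point to the first center within distance $\rho$. The unassigned points form one further class. Call this partition $\Pi_s$.
> 3. For each $s$, take the classes of the common refinement of all $\Pi_{s'}$ with $s'\ge s$. Extend this laminar family to a hierarchy.

*Proof.* (of Theorem 1) Fix $s$, put $\Delta=R2^s$, and let $D=d(u,v)\le\Delta$. Let $n(t)$ be the number of centers within distance $t$ of $u$, and put $\psi(t)=\sum_{m=1}^{n(t)}1/m$.

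If no center is within $\rho+D$ of $u$, both points are unassigned. Otherwise consider the first such center. If it is within $\rho-D$ of $u$, both points are assigned to it. Given $\rho$, the probability of separation is therefore at most

$$\frac{n(\rho+D)-n(\rho-D)}{n(\rho+D)}\le\psi(\rho+D)-\psi(\rho-D).$$

The average of the right side over $\rho$ is at most $2D\psi(3\Delta)/\Delta\le2D(1+\ln\Gamma)/\Delta$.

For a pair of scale $s$, the expected number of partitions $\Pi_{s'}$ with $s'\ge s$ that separate it is thus at most $8(1+\ln\Gamma)/R$. Let $Y$ count these separations over all pairs in all tuples, with weights $A_e$. Then

$$\mathbb EY\le4r^2(1+\ln\Gamma)W/R.$$

Since $\ln\Gamma=O(\log(R/\delta))$, some $R=O(\delta^{-1}\log(1/\delta))$ makes this at most $\delta W/2$.

We can achieve $Y\le\delta W/2$ deterministically. At each scale, try the polynomially many essentially different radii, and fix the order by conditional expectations. To compute these, let $B_u,B_v$ be the sets of centers within $\rho$ of $u,v$. If the current prefix of the order meets $B_u\cup B_v$, or this union is empty, the outcome is determined. Otherwise the separation probability is $|B_u\triangle B_v|/|B_u\cup B_v|$.

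Now let $e$ satisfy Lemma 8(b) and contribute no separation. If $(e_i,e_j)$ has scale $s$, where $i<j$, then $e_i$ is assigned to a center in $\Pi_s$. The two points lie in a common node contained in that center's class. This node has diameter at most $4R2^s\le4R\,d(e_i,e_j)$. So $L=4R$ works. $\square$

## 4 Approximation schemes from decompositions

In this section we prove Theorem 2. Set $P_e=0$ for $e\notin\mathcal G$. This lowers the optimum by at most $\delta W$. Let $x^*$ be optimal for the modified instance.

A tuple is *split* at an internal node $t$ if it joins the children of $t$. Let $W_t$ be the weight of these tuples. Every tuple is split at exactly $r-1$ nodes, so $\sum_tW_t=(r-1)W$.

Below, $a$ and $b$ range over the rows and columns of positive weight at $t$. A term indexed by $(a,b)$ is zero unless their positions are complementary. For a list $\beta$ of values for the entries of $b$, define

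$$F_{t,b,\beta}(x)=\sum_aA_{(a,b)}P_{(a,b)}(x_a,\beta).$$

Set $k=\lceil8cr^2q^{2r}/\epsilon^2\rceil$. At each $t$ with $W_t>0$, draw pairwise independent rows $a^1,\dots,a^k$ from a distribution $p_t$ with $p_t(a)\ge\mathrm{row}(a)/(2W_t)$. Put

$$\hat F_{t,b,\beta}(x)=\frac1k\sum_{m=1}^k\frac{A_{(a^m,b)}P_{(a^m,b)}(x_{a^m},\beta)}{p_t(a^m)}.$$

**Lemma 9.** $\ \mathbb E\sum_{t,b,\beta}|F_{t,b,\beta}(x^*)-\hat F_{t,b,\beta}(x^*)|\le\epsilon W/2.$

*Proof.* The estimate is unbiased, and its variance is at most

$$v_{t,b}=\frac{2W_t}{k}\sum_{a:\,(a,b)\in\mathcal G}\frac{A_{(a,b)}^2}{\mathrm{row}(a)}.$$

By Cauchy–Schwarz and the bound on the strength,

$$\sum_b\sqrt{v_{t,b}}\le\Big(\sum_b\mathrm{col}(b)\Big)^{1/2}\Big(\sum_b\frac{v_{t,b}}{\mathrm{col}(b)}\Big)^{1/2}\le W_t\sqrt{2c/k}.$$

Summing over $t$ and $\beta$ gives at most $rq^rW\sqrt{2c/k}\le\epsilon W/2$. $\square$

Let $Z_t$ be the set of variables in the rows sampled at $t$ and at its ancestors. If $t$ is a leaf, add its variable to $Z_t$. Then $|Z_t|=O(kh)$.

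We use a linear program with one probability distribution on $[q]^{Z_t\cup X}$ for each node $t$ and each set $X$ of at most $r$ variables. Any two distributions must have the same marginal on their common variables. Write $\tilde{\mathbb E}$ for expectation under these local distributions, applied term by term to sums. Define

$$\mathrm{Pen}_t=\sum_{b,\beta}\ \sum_{w\in[q]^{Z_t\cup b}}\Big|\tilde{\mathbb E}\big[(F_{t,b,\beta}(x)-\hat F_{t,b,\beta}(x))\,\mathbf 1(x_{Z_t\cup b}=w)\big]\Big|.$$

Every term involves only $Z_t$ and at most $r$ other variables. The program is

$$\text{maximize}\quad\tilde{\mathbb E}\,\mathrm{val}(x)-2\sum_t\mathrm{Pen}_t.\tag{4}$$

With an auxiliary variable for each absolute value, it has $2^{O(kh)}n^{O(1)}$ variables and constraints. If the sum in Lemma 9 is at most $\epsilon W/2$, the point mass at $x^*$ shows that the optimum of (4) is at least $\mathrm{val}(x^*)-\epsilon W$.

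### 4.1 Rounding the linear program

Draw values $y$ on $Z_{\rm root}$ from the local distribution. Then move down the tree. At each child $t'$ of $t$, independently extend $y_{Z_t}$ to $Z_{t'}$ using the conditional local distribution. The variables in $Z_{t'}\setminus Z_t$ lie in $t'$, so different branches assign different variables. The result is an assignment $y\in[q]^V$.

**Lemma 10.** $\ \mathbb E\,\mathrm{val}(y)\ge\tilde{\mathbb E}\,\mathrm{val}(x)-2\sum_t\mathrm{Pen}_t.$

*Proof.* A *frontier* is a set of nodes that partitions $V$. Given a frontier and a tuple $e$, consider the following experiment. Run the rounding until $y_{Z_t}$ is known for every frontier node $t$. Then, independently for each such $t$, draw the entries of $e$ in $t$ from the local distribution conditioned on $y_{Z_t}$.

Let $\Psi$ be the sum over $e$ of $A_e$ times the expected payoff in this experiment. For the frontier consisting of the root, $\Psi=\tilde{\mathbb E}\,\mathrm{val}(x)$. For the frontier of leaves, $\Psi=\mathbb E\,\mathrm{val}(y)$. It suffices to show that replacing $t$ by its children changes $\Psi$ by at most $2\,\mathrm{Pen}_t$.

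If $e$ is not split at $t$, its law does not change, by consistency of the marginals. For the split tuples, fix a column $b=(b',b'')$, where $b'$ lies in the second child and $b''$ lies outside $t$. Condition on $y_{Z_t}=z$. The values on $b''$ then have a law $\nu(\cdot\mid z)$ which does not depend on the row $a$ and is unaffected by the replacement. They are independent of the values on $a$ and $b'$.

Before the replacement, the values on $a$ and $b'$ have their joint local distribution given $z$. Afterwards they are independent, with the same marginals. Writing $\beta=(\beta',\beta'')$, the contribution of the column before the replacement is

$$\sum_{z,\beta}\nu(\beta''\mid z)\ \tilde{\mathbb E}\big[F_{t,b,\beta}(x)\,\mathbf 1(x_{Z_t}=z,\ x_{b'}=\beta')\big].$$

Afterwards it is

$$\sum_{z,\beta}\nu(\beta''\mid z)\ \widetilde{\Pr}(x_{b'}=\beta'\mid z)\ \tilde{\mathbb E}\big[F_{t,b,\beta}(x)\,\mathbf 1(x_{Z_t}=z)\big].$$

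With $\hat F$ in place of $F$, the two expressions are equal, since $\hat F$ is determined by $z$. The coefficients in front of $\tilde{\mathbb E}$ lie in $[0,1]$. By the triangle inequality, substituting $\hat F$ changes each expression by at most the part of $\mathrm{Pen}_t$ belonging to $b$. Summing over $b$ proves the lemma. $\square$

It remains to remove the randomness. For the rounding, use conditional expectations. Each payoff depends on the choices along $r$ root-to-leaf paths, and these can be enumerated.

For the samples, let $N=(n+1)^r$, which bounds the number of rows. Take a prime $p$ between $\max(k,2N)$ and twice that number. At node $t$, allot $\lceil p\,\mathrm{row}(a)/(2W_t)\rceil$ residues modulo $p$ to each row $a$. This uses at most $p/2+N\le p$ residues, and we allot the rest arbitrarily. Let $a^m$ be the row that owns $\xi+m\zeta$, for uniform residues $\xi,\zeta$. These rows are pairwise independent.

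Lemma 9 needs no independence between nodes. So we use the same $(\xi,\zeta)$ at all nodes, try all $p^2$ choices, and return the best assignment. This proves Theorem 2.

## 5 Kernel tensors

Let $\mathcal H$ be the hierarchy of Theorem 1, and let $\mathcal G$ be its family of $L$-faithful tuples. The depth of $\mathcal H$ may be linear in $n$, so we rebalance it in the standard way. A *shell* is a set $S\setminus S'$, where $S\in\mathcal H$ and $S'\subsetneq S$ is either empty or in $\mathcal H$.

**Lemma 11.** *We can find in polynomial time a hierarchy of depth $O(\log n)$ whose nodes are all shells.*

*Proof.* It suffices to divide any shell $U$ with $|U|\ge2$, within three levels, into shells of size at most $2|U|/3$.

If $U\in\mathcal H$, descend through larger children to the first node $S''$ of size at most $2|U|/3$. It has more than $|U|/3$ points. Split $U$ into $S''$ and $U\setminus S''$.

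Otherwise $U=S\setminus S'$ with $S'\neq\emptyset$. Let $S=S_0\supset\dots\supset S_m=S'$ be the path in $\mathcal H$, and take the least $i$ with $|S\setminus S_i|>|U|/2$. Split off $S\setminus S_{i-1}$, and then $S_i\setminus S'$. Each has at most $|U|/2$ points. The remainder $S_{i-1}\setminus S_i$ is a node of $\mathcal H$, and we divide it by the first rule unless it is a singleton. Splits with an empty part are omitted. $\square$

Faithfulness does not keep a shell far from its complement. Nevertheless, the next proof shows that any sufficiently large set of faithful joining tuples contains two that can exchange rows.

**Lemma 12.** *If $U$ is a shell and $U'\subseteq V\setminus U$, then the strength of $(U,U')$ is at most $c=O(\Phi(3L+1))=\mathrm{poly}(1/\delta)$.*

*Proof.* Write $U=S\setminus S'$. The *pattern* of a tuple records, for each position, whether its entry lies in $U$, in $S'$, or outside $S$. Let $I$ be the set of positions in $U$, and $J$ its complement. Form a graph on the faithful joining tuples, in which two tuples are adjacent if they have the same pattern and are $(I,3L+1)$-compatible. We claim that its independence number is at most a constant $\alpha_r$ depending only on $r$.

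There are at most $3^r$ patterns, so fix one. For $l\in J$, put $S_l=S$ if the $l$th entry is outside $S$, and $S_l=S'$ otherwise. Let $\Delta_l$ be the diameter of $S_l$. For $k\in I$, the node $S_l$ contains exactly one of $e_k,e_l$. It therefore lies inside the smallest node containing both, and faithfulness gives

$$d(e_k,e_l)\ge\Delta_l/L.\tag{5}$$

Say that the ordered pair $(e,g)$ *clashes* at $(k,l)$ if $d(e_k,g_l)<\Delta_l/(3L)$. Suppose neither $(e,g)$ nor $(g,e)$ clashes anywhere. For each $(k,l)$ we match distances as follows.

- If $S_l=S$, then $d(e_k,g_k)\le\Delta_l$. Match $d(g_k,e_l)$ with $d(e_k,e_l)$, and $d(e_k,g_l)$ with $d(g_k,g_l)$.
- If $S_l=S'$, then $d(e_l,g_l)\le\Delta_l$. Use the other matching.

Matched distances differ by at most $\Delta_l$, and all are at least $\Delta_l/(3L)$. So $e$ and $g$ are adjacent.

Now order the members of an independent set with this pattern. Color each pair by a place $(k,l)$ where it clashes, together with the direction of the clash. At most $r^2$ colors are used. If the set is large enough in terms of $r$, Ramsey's theorem gives a monochromatic triangle. Reversing the order if necessary, we get $e,e',e''$ such that $(e,e')$, $(e,e'')$ and $(e',e'')$ all clash at $(k,l)$. Then

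$$d(e'_k,e'_l)\le d(e'_k,e''_l)+d(e''_l,e_k)+d(e_k,e'_l)<\Delta_l/L.$$

This contradicts (5), and the claim follows.

Let $\omega(e)$ be the weight of $e$ together with its neighbors. The weighted Caro–Wei bound gives

$$\sum_eA_e/\omega(e)\le\alpha_r.$$

Indeed, give each $e$ an independent exponential clock of rate $A_e$. The tuples that ring before all their neighbors form an independent set, and the left side is its expected size.

If $g$ is $e$ or a neighbor of $e$, then $(e_I,g_J)$ is a joining tuple with the row of $e$, and $(g_I,e_J)$ is a joining tuple with the column of $e$. Summing Lemma 7 over these $g$ gives

$$A_e\,\omega(e)\le\Phi(3L+1)\,\mathrm{row}(e)\,\mathrm{col}(e).$$

Hence the strength is at most $\Phi(3L+1)\sum_eA_e/\omega(e)\le\alpha_r\Phi(3L+1)$. $\square$

*Proof.* (of Theorem 3) Theorem 1 with $\delta=\epsilon/2$, together with Lemmas 11 and 12, gives an $(\epsilon/2,\mathrm{poly}(1/\epsilon))$-decomposition of depth $O(\log n)$. Apply Theorem 2 with accuracy $\epsilon/2$. $\square$

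**Remark.** Theorem 3 also gives a PTAS for weights $A\le B$, when $B$ is a given kernel tensor of total weight $O(W)$. One uses the weights $B_e$ and the payoffs $(A_e/B_e)P_e$. Here are two examples.

The core-density condition of [FKKV05] amounts to $\sum_eA_e^2/\prod_ip(e_i)\le CW^2$, where $p$ is the probability distribution proportional to degree plus average degree. Take $B_e=(CW/\epsilon)\prod_ip(e_i)$. The tuples with $A_e>B_e$ weigh at most $\epsilon W$ and can be discarded.

Next, suppose a connected graph with $m$ edges has at most $CR^am$ pairs at distance at most $R$, for every $R\ge1$ and fixed $C,a$. Take $B=d^{-a-2}$ for the graph metric $d$. This single condition includes dense graphs and grids of any fixed dimension.

### 5.1 Quantum spin systems

We now prove Theorem 6 with error $O(\epsilon)W$, which suffices after rescaling $\epsilon$. Let $r=2$, and take $\mathcal H$ and $c$ as above with $\delta=\epsilon$. Let $D_v$ be the weight of the pairs containing $v$, so that $\sum_vD_v=2W$. Spins with $D_v=0$ can be ignored. Call $(u,v)$ *$\tau$-heavy* if $A_{uv}\ge\tau\max(D_u,D_v)$. For such a pair, $D_u$ and $D_v$ are within a factor $1/\tau$.

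**Lemma 13.** *Let $0<\tau\le1/2$, $b=\lceil1/\epsilon\rceil$ and $m(\tau)=2\lceil c\tau^{-b-2}/\epsilon\rceil$. We can efficiently delete pairs of weight at most $3\epsilon W$ so that the remaining faithful $\tau$-heavy pairs form components with at most $m(\tau)$ vertices.*

*Proof.* A faithful heavy pair with exactly one end in $S\in\mathcal H$ contributes at least $\tau^2$ to the strength of $(S,V\setminus S)$. By Lemma 12, there are at most $c/\tau^2$ such pairs.

Give $v$ the level $\lfloor\log_{1/\tau}D_v\rfloor$. The levels of the ends of a heavy pair differ by at most 1. Group the levels into bands of $b$ consecutive levels. For the best of the $b$ offsets, the heavy pairs between bands weigh at most $\epsilon W$. Delete them.

Let $B$ be the vertex set of a band, and put $m=m(\tau)$. Repeatedly take a minimal $S\in\mathcal H$ that contains at least $m/2$ ungrouped vertices of $B$, and make these vertices a group. The leftover vertices form a last group. Every group has at most $m$ vertices, and at most $2|B|/m$ nodes are chosen. A pair between two groups has exactly one end in some chosen node. So the faithful heavy pairs between groups weigh at most

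$$\frac{2|B|}{m}\cdot\frac c{\tau^2}\cdot\max_{v\in B}D_v\le\frac{2c\tau^{-b-2}}m\sum_{v\in B}D_v\le\epsilon\sum_{v\in B}D_v.$$

Deleting them in all bands costs at most $2\epsilon W$. $\square$

*Proof.* (of Theorem 6) Define a decreasing sequence by $\tau_0=1/2$ and $\tau_{i+1}=\epsilon^3/m(\tau_i)$. For some $i<\lceil1/\epsilon\rceil$, the pairs that are $\tau_{i+1}$-heavy but not $\tau_i$-heavy weigh at most $\epsilon W$. Put $\tau=\tau_i$ and $m=m(\tau)$. Both $1/\tau$ and $m$ are bounded independently of $n$.

Remove from $H$ the terms of these pairs, of the unfaithful pairs, and of the pairs deleted in Lemma 13. This changes every energy by at most $5\epsilon W$. The numbers $D_v$ keep their original values.

Call the components of the remaining $\tau$-heavy pairs *blocks*. Direct each remaining pair $e$ between blocks toward an end $v$ with the larger $D_v$. Then $A_e<\epsilon^3D_v/m$.

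We first show that some product over blocks has nearly optimal energy. The argument is that of Brandão and Harrow [BH16], with the random conditioning of [M08].

Fix a one-spin measurement with $q^2$ outcomes whose operators span all $q\times q$ matrices. Let $X_v$ be the outcome at $v$ when every spin of a ground state is measured. Choose $p$ uniformly in $[0,\epsilon]$, and put each block in a set $\mathcal S$ independently with probability $p$. Now measure only the blocks in $\mathcal S$. Form the product of the conditional states of the other blocks, with arbitrary states on the measured blocks.

Terms touching a measured block have expected weight $O(\epsilon)W$. Terms inside an unmeasured block keep their expected energy. It remains to consider a pair directed from a block $Q'$ to a spin $v$ in another block $Q$, with both blocks unmeasured.

By equivalence of norms in fixed dimension, the trace distance between two states of two spins is at most a constant times the distance between their outcome distributions. By Pinsker's and Jensen's inequalities, the expected error of this term is therefore $O(A_e\sqrt{I_{v,Q'}})$, where

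$$I_{v,Q'}=\mathbb E_{p,\mathcal S}\ I\big(X_v;X_{Q'}\mid X_{\mathcal S\setminus\{Q,Q'\}}\big).$$

The expected entropy of $X_v$ given $X_{\mathcal S\setminus\{Q\}}$ lies in $[0,2\ln q]$. Its derivative in $p$ is

$$-\sum_{Q'\ne Q}\mathbb E_{\mathcal S}\,I\big(X_v;X_{Q'}\mid X_{\mathcal S\setminus\{Q,Q'\}}\big).$$

Integrating gives $\sum_{Q'}I_{v,Q'}\le2\ln q/\epsilon$.

At most $2m$ pairs are directed from a given block to $v$, and together they weigh at most $2\epsilon^3D_v$. By Cauchy–Schwarz,

$$\sum_{e\to v}A_e\sqrt{I_{v,Q'}}\le\Big(D_v\cdot2\epsilon^3D_v\cdot\frac{2\ln q}\epsilon\Big)^{1/2}=O(\epsilon)D_v.$$

Summing over $v$, some product over blocks has energy at most $\lambda_{\min}(H)+O(\epsilon)W$.

To find such a state, take a rational $\epsilon$-net, in trace norm, of the states of each block. The nets have bounded size, and restricting to them costs $O(\epsilon)W$. Let the label of each spin name a net state of its whole block. Define costs for the remaining pairs as follows, giving removed pairs cost 0.

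- A pair between blocks costs the expectation of $H_{uv}$ in the product of the two named states.
- A pair inside a block costs the expectation of $H_{uv}$ in the named state if the labels agree, and $M=2m\tau^{-m}$ otherwise.

Suppose the labels in a block $Q$ are not all equal, and put $D_Q=\sum_{v\in Q}D_v$. Some remaining heavy pair in $Q$ has unequal labels. Since $Q$ is connected by heavy pairs, this pair has weight at least $\tau^mD_Q/m$. Giving all of $Q$ one label removes a penalty of at least $2D_Q$, and adds at most $2D_Q$ otherwise. So every labeling can be turned into a product state whose energy is at most the total weighted cost of the labeling.

Finally, apply Theorem 3 with the weights $A$, the payoffs $(M-\mathrm{cost})/(M+1)$, and accuracy $\epsilon/(M+1)$. The alphabet and the accuracy are independent of $n$, so this takes polynomial time. It gives a labeling whose cost is within $\epsilon W$ of the minimum. $\square$

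## References

[ABN07] I. Abraham, Y. Bartal and O. Neiman, *Embedding Metrics into Ultrametrics and Graphs into Spanning Trees with Constant Average Distortion*, Proc. 18th ACM-SIAM SODA (2007).

[AK00] P. Alimonti and V. Kann, *Some APX-Completeness Results for Cubic Graphs*, Theoretical Computer Science 237 (2000).

[AKK95] S. Arora, D. Karger and M. Karpinski, *Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems*, Proc. 27th ACM STOC (1995).

[BCIS18] A. Backurs, M. Charikar, P. Indyk and P. Siminelakis, *Efficient Density Evaluation for Smooth Kernels*, Proc. 59th IEEE FOCS (2018).

[B94] B. S. Baker, *Approximation Algorithms for NP-Complete Problems on Planar Graphs*, J. ACM 41 (1994).

[BBT09] N. Bansal, S. Bravyi and B. M. Terhal, *Classical Approximation Schemes for the Ground-State Energy of Quantum and Classical Ising Spin Hamiltonians on Planar Graphs*, Quantum Information and Computation 9 (2009).

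[BRS11] B. Barak, P. Raghavendra and D. Steurer, *Rounding Semidefinite Programming Hierarchies via Global Correlation*, Proc. 52nd IEEE FOCS (2011).

[B96] Y. Bartal, *Probabilistic Approximation of Metric Spaces and its Algorithmic Applications*, Proc. 37th IEEE FOCS (1996).

[BV19] G. Bodwin and S. Vempala, *A Unified View of Graph Regularity via Matrix Decompositions*, arXiv:1911.11868.

[BH16] F. G. S. L. Brandão and A. W. Harrow, *Product-State Approximations to Quantum States*, Communications in Mathematical Physics 342 (2016).

[CKR01] G. Calinescu, H. Karloff and Y. Rabani, *Approximation Algorithms for the 0-Extension Problem*, Proc. 12th ACM-SIAM SODA (2001).

[DL26] I. DeHaan and E. Lee, *A PTAS for Constraint Satisfaction Problems on Interval Graphs and Bounded Rank-Width Graphs*, arXiv:2611.16966.

[FRT03] J. Fakcharoenphol, S. Rao and K. Talwar, *A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics*, Proc. 35th ACM STOC (2003).

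[FKKV05] W. Fernandez de la Vega, R. Kannan, M. Karpinski and S. Vempala, *Tensor Decomposition and Approximation Schemes for Constraint Satisfaction Problems*, Proc. 37th ACM STOC (2005).

[FK98] W. Fernandez de la Vega and C. Kenyon, *A Randomized Approximation Scheme for Metric MAX-CUT*, Proc. 39th IEEE FOCS (1998).

[FK96] A. M. Frieze and R. Kannan, *The Regularity Lemma and Approximation Schemes for Dense Problems*, Proc. 37th IEEE FOCS (1996).

[F37] A. H. Frink, *Distance Functions and the Metrization Problem*, Bulletin of the AMS 43 (1937).

[GKL03] A. Gupta, R. Krauthgamer and J. R. Lee, *Bounded Geometries, Fractals, and Low-Distortion Embeddings*, Proc. 44th IEEE FOCS (2003).

[GTW13] A. Gupta, K. Talwar and D. Witmer, *Sparsest Cut on Bounded Treewidth Graphs: Algorithms and Hardness Results*, Proc. 45th ACM STOC (2013).

[M08] A. Montanari, *Estimating Random Variables from Random Sparse Observations*, European Transactions on Telecommunications 19 (2008).

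[RWZ21] M. Romero, M. Wrochna and S. Živný, *Treewidth-Pliability and PTAS for Max-CSPs*, Proc. 32nd ACM-SIAM SODA (2021); arXiv:1911.03204.
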